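\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ez}{\mathbb{E}}
\newcommand{\pz}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\osc}{osc}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\begin{document}
\title{The efficiency of the block independence sampler:\\ General targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The block independence sampler redraws $k$ randomly chosen components from a product distribution and then makes one accept--reject decision. Lee and Neal proposed measuring its efficiency by $k$ times the acceptance rate, on the basis of a limit theorem for product targets. We show that a version of this principle holds for every target. Suppose that, from every state, a proposal whose block contains any given component is accepted with probability at least $a$. Then the Dirichlet form of one iteration is at least $ca/\log(e/a)$ times that of $k$ exact random scan Gibbs updates, where $c$ is universal. The dependence on $a$ is optimal. More generally, suppose that any reversible proposal chain is run for a geometric number of steps, with mean $k$, before a single Metropolis correction whose acceptance probability is everywhere at least $a$. This retains a fraction $ca^2/\log(e/a)$ of the Dirichlet form of $k$ separately corrected steps, and the exponent $2$ is optimal. Both inequalities allow exceptional states at the price of an error term. For rapidly mixing targets with bounded interactions, and a specified range of block sizes, we deduce that the mean number of components updated determines the warm start mixing time, up to a factor logarithmic in the acceptance rate. In a model with one global constraint we show that the optimal acceptance rate tends to zero.
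\end{abstract}

\section{Introduction}\label{S:Intro}

An independence sampler for a target $\pi$ draws each candidate from a fixed distribution $q$ and accepts it according to the weight $\omega=d\pi/dq$. Its rate of convergence is known exactly. The spectral gap is $1/\sup\omega$, which is the acceptance probability from the least favourable state, see \cite{Liu96,MT96,Wang}. This number typically decays exponentially with the dimension $n$. In data augmentation, where $n$ counts latent variables or the random inputs of a simulator, it is therefore usual to redraw only a random block of $k$ components, see \cite{XN14,NH15}. An iteration costs one evaluation of the likelihood whatever the value of $k$, so a large block is attractive as long as it has a reasonable chance of acceptance.

Lee and Neal \cite{LN18} studied this trade-off for targets with independent and identically distributed components, in the spirit of \cite{RGG97,NR06}. They showed that a single component converges to a jump process as $n\to\infty$. They recommended maximising its mean jump rate, which is $k$ times the acceptance rate, and a Gaussian approximation then leads to the acceptance rate $0.234$. However, the targets for which the algorithm is needed have dependent components. In the simulations of \cite{LN18} the rule worked well for an SIR epidemic. For a birth-death-mutation (BDM) model the criterion was still increasing at acceptance rates below $5\%$, and the authors suggested that this is because the likelihood depends on global features of the augmented data. The basic question left open is whether, for a dependent target, the number of components updated says anything about the efficiency of the chain.

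We answer this question by a comparison with the random scan Gibbs sampler $G$, which redraws one component from its exact conditional distribution. Let $P_k$ be the block sampler and write $\cE_K$ for the Dirichlet form of a kernel $K$. Let $a$ be a lower bound, valid at every state and for every $i$, on the probability of acceptance given that the block contains $i$. We prove that, for every target and every product proposal,
\begin{equation}\label{eq:intro}
\cE_{P_k}\ \ge\ \frac{c\,a}{\log(e/a)}\ \cE_{G^k},
\end{equation}
with $c$ universal. Thus one evaluation of the likelihood is worth about $ka$ exact Gibbs updates, for every slowly mixing function at once. There is no assumption of smoothness, convexity or weak dependence, the likelihood may vanish, and $a$ may be small. The logarithm cannot be removed.

Most of this phenomenon does not depend on the product structure of the proposal either. Take any Markov chain that is reversible for any reference measure $q$, run it for a geometric number of steps, and correct once for the weight $\omega$. This is the surrogate transition method \cite{Liu01}, with subchains of random length as in \cite{MLDA}. We prove that it satisfies the analogue of \eqref{eq:intro}, with $a^2$ in the numerator, when it is compared with the chain that is corrected after every step.

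The closest earlier results are the following. H.~Lee \cite{HL} proved that the Gibbs sampler which redraws a random block of size $k$ \emph{exactly} has a spectral gap at least of order $k$ times that of $G$. Qin, Ju and Wang \cite{QJW} bound the cost of replacing exact conditional draws by Metropolis steps, and \cite{ARZ} gives related bounds for conductance. Combining \cite{HL} and \cite{QJW} bounds the gap of $P_k$ through the acceptance probability of the \emph{worst block}. In \eqref{eq:intro} the acceptance probability is averaged over blocks, and in Section \ref{ss:global} this replaces a factor exponentially small in $k$ by the correct power of $k$. For surrogate transitions and delayed acceptance \cite{CF05}, see \cite{FV} for comparisons of asymptotic variances, \cite{SL} for conditions under which a gap exists, and \cite{KS} for a recent discussion of the scarcity of quantitative mixing bounds. We know of no earlier bound that gives a gain linear in the subchain length, for a general surrogate chain, from the acceptance probability alone. In $\mathbb{R}^d$, Andrieu and Power \cite{AP} compare Metropolis chains with the resolvent of the Langevin diffusion by smoothing the test function, under regularity assumptions on the target. We use the same general scheme. The new ingredients are two smoothing procedures that require no regularity of $\omega$.

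The remainder of the paper has three parts. Section \ref{S:Theo} contains the two comparison theorems and their consequences for spectral gaps and asymptotic variances. In Section \ref{S:Ex} we first examine the sharpness of both theorems. We then show, in Section \ref{ss:local}, that for rapidly mixing targets with bounded interactions, and for a range of block sizes, the \emph{mean} acceptance rate can take the place of $a$. This justifies the criterion of \cite{LN18} in the form in which it is used. Section \ref{ss:global} treats a model with $d$ global constraints, where the best block size is very large for $d=1$ and bounded for $d\ge3$. Section \ref{S:Conc} discusses the limits of the results, and two lemmas are proved in the appendices.

\section{Theoretical properties of the block sampler}\label{S:Theo}

Throughout, $L(b)=\log(e/b)$ for $0<b\le1$, and $\osc(h)=\sup h-\inf h$. The letters $c,C$ denote positive constants, which may change from line to line and are universal unless stated otherwise. For a $\pi$-reversible kernel $K$ and $h\in L^2(\pi)$, let
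\[
\cE_K(h)=\frac12\iint\{h(x)-h(y)\}^2\,\pi(dx)K(x,dy),\qquad
\gap(K)=\inf_h\frac{\cE_K(h)}{\var_\pi(h)},
\]
where the infimum is over non-constant $h$. For such $h$ put
\[
\tau(h,K)=\sup_{g\in L^2(\pi)}\frac{2\cov_\pi(h,g)-\cE_K(g)}{\var_\pi(h)},
\]
so that $2\tau(h,K)-1$ is the integrated autocorrelation time of $h$. Running $K$ for a geometric number of steps with mean $k\in\mathbb{N}$ gives the kernel
\[
K^{[k]}=\sum_{m\ge0}\frac{k^m}{(k+1)^{m+1}}K^m=\{I+k(I-K)\}^{-1}.
\]
Its Dirichlet form has the standard representation
\begin{equation}\label{eq:var}
\cE_{K^{[k]}}(h)=\min_{g\in L^2(\pi)}\big\{\|h-g\|^2_{L^2(\pi)}+k\,\cE_K(g)\big\},
\end{equation}
the minimum being attained at $g=K^{[k]}h$. If $\lambda\in[-1,1]$ and $y=k(1-\lambda)$, then $1-\lambda^k\le 2\wedge y\le 3y/(1+y)$. The spectral theorem therefore gives
\begin{equation}\label{eq:spec}
\cE_{K^k}\le3\,\cE_{K^{[k]}},\quad
\gap(K^{[k]})=\frac{k\gap(K)}{1+k\gap(K)},\quad
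\tau(h,K^{[k]})=1+\frac{\tau(h,K)}{k}.
\end{equation}

Let $q=q_1\otimes\cdots\otimes q_n$ be a product of probability measures on standard Borel spaces. Let $\pi(dx)=\omega(x)q(dx)$ be any probability measure with a density $\omega$, taken to be finite everywhere. Fix $1\le k\le n$ and put $p=k/n$. Let $S$ be a uniformly chosen subset of $\{1,\ldots,n\}$ of size $k$, and let $Z\sim q$ be independent of $S$. From the state $x$, the block sampler $P_k$ proposes the point $Y^x$ that agrees with $Z$ on $S$ and with $x$ elsewhere. It accepts with probability $1\wedge\omega(Y^x)/\omega(x)$. Write $\pz_i$ and $\ez_i$ for probability and expectation given $i\in S$, and note that $\pz=n^{-1}\sum_i\pz_i$. For $\omega(x)>0$ define
\[
a_i(x)=\ez_i\left[1\wedge\frac{\omega(Y^x)}{\omega(x)}\right],\qquad
a(x)=\min_i a_i(x),\qquad
\alpha(x)=\frac1n\sum_{i=1}^na_i(x).
\]
Thus $pa_i(x)$ is the probability that component $i$ is updated and $\alpha(x)$ is the acceptance probability from $x$. The mean acceptance rate is $\bar\alpha_k=\int\alpha\,d\pi$, and the criterion of \cite{LN18} is $k\bar\alpha_k$. The random scan Gibbs sampler $G$ has Dirichlet form
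\begin{equation}\label{eq:gibbs}
\cE_G(g)=\frac1n\sum_{i=1}^n\min_{g_i}\|g-g_i\|^2_{L^2(\pi)},
\end{equation}
where $g_i$ ranges over functions that do not depend on $x_i$.

In view of \eqref{eq:var} and \eqref{eq:gibbs}, we need to approximate $h$ by a function that depends very little on each component. The obvious candidate is the average of $h$ over accepted proposals. This inherits any roughness of $\omega$, because the threshold for acceptance is $\omega(x)$. Instead we rank the proposals and average over a fixed fraction $b$ at the top of the ranking. The ranking does not involve $\omega(x)$, and yet all of these proposals are accepted if the acceptance probability is at least $b$. The next lemma shows that such an average changes little when we condition on $i\in S$. It is proved in Appendix \ref{app:A}.

\begin{lemma}\label{lem:rank}
Let $V$ and $F$ be real random variables defined on the same space as $S$, where $V$ has a continuous distribution and $\ez F^2<\infty$. Put $r(v)=\pz(V\ge v)$ and $r_i(v)=\pz_i(V\ge v)$. For $0<b\le1/2$, let $\phi(u)=(1-u/b)_+$ and
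\[
m=\frac2b\,\ez[F\phi(r(V))],\qquad m_i=\frac2b\,\ez_i[F\phi(r_i(V))].
\]
Then
\[
m^2+p\sum_{i=1}^n(m_i-m)^2\le\frac{CL(b)}{b}\,\ez F^2 .
\]
\end{lemma}

The lemma leads directly to our first main result.

\begin{theorem}\label{thm:block}
There is a universal constant $C$ such that for all $n$, $k$, $q$ and $\pi$ as above, all $b\in(0,1]$ and all bounded measurable $h$,
\begin{equation}\label{eq:block}
\cE_{G^{[k]}}(h)\le\frac{CL(b)}{b}\Big\{\cE_{P_k}(h)+\osc(h)^2\,\pi(a<b)\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
The case $b>1/2$ follows from the case $b=1/2$, so let $b\le1/2$. Let $U$ be uniform on $(0,1)$ and independent of $(S,Z)$. Put $V^x=\omega(Y^x)/U$ if $\omega(Y^x)>0$, and $V^x=-U$ otherwise. Then $V^x$ has a continuous distribution, and for $\omega(x)>0$ we may take acceptance to be the event $\{V^x\ge\omega(x)\}$. Let $r^x$ and $r_i^x$ be the tail functions of $V^x$ under $\pz$ and $\pz_i$, and define
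\[
g(x)=\frac2b\,\ez[h(Y^x)\phi(r^x(V^x))],\qquad
g_i(x)=\frac2b\,\ez_i[h(Y^x)\phi(r_i^x(V^x))].
\]
These functions are measurable by Fubini's theorem. The variables $r^x(V^x)$ and $r^x_i(V^x)$ are uniform under $\pz$ and $\pz_i$, respectively, so $g(x)$ and $g_i(x)$ are weighted averages of values of $h$. On the event $\{i\in S\}$ the pair $(Y^x,V^x)$ does not involve $x_i$. Hence $g_i$ does not depend on $x_i$, and \eqref{eq:var} and \eqref{eq:gibbs} give
\begin{equation}\label{eq:D}
\cE_{G^{[k]}}(h)\le\int D\,d\pi,\qquad D=(g-h)^2+p\sum_{i=1}^n(g_i-g)^2 .
\end{equation}

Fix $x$ with $\omega(x)>0$ and $a(x)\ge b$. If $V^x<\omega(x)$, then $r_i^x(V^x)\ge a_i(x)\ge b$ and $r^x(V^x)\ge\alpha(x)\ge b$. Rejected proposals therefore have weight zero in all of the averages. Apply Lemma \ref{lem:rank} with $V=V^x$ and
\[
F=\{h(Y^x)-h(x)\}\one\{V^x\ge\omega(x)\}.
\]
Then $m=g(x)-h(x)$ and $m_i=g_i(x)-h(x)$, and so
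\[
D(x)\le\frac{CL(b)}{b}\int\{h(y)-h(x)\}^2P_k(x,dy).
\]
If $a(x)<b$, we take $F=h(Y^x)-h(x)$ instead and obtain $D(x)\le CL(b)b^{-1}\osc(h)^2$. Substituting the two bounds in \eqref{eq:D} proves \eqref{eq:block}.
\end{proof}

To state a converse we need to exclude components that are almost deterministic. We call $\pi$ \emph{non-degenerate} if for each $i$ there is a set $B_i$ with $1/4\le\pi(x_i\in B_i)\le1/2$. This holds whenever the marginals have no atoms.

\begin{corollary}\label{cor}
Let $a_*$ be the $\pi$-essential infimum of $a$. If $a_*>0$, then \eqref{eq:intro} holds on $L^2(\pi)$ with $a=a_*$, and for every non-constant $h\in L^2(\pi)$,
\begin{equation}\label{eq:lower}
\gap(P_k)\ge\frac{ca_*}{L(a_*)}\{1\wedge k\gap(G)\},\qquad
\tau(h,P_k)\le\frac{CL(a_*)}{a_*}\left\{1+\frac{\tau(h,G)}{k}\right\}.
\end{equation}
If $\pi$ is non-degenerate, then
\begin{equation}\label{eq:upper}
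\gap(P_k)\le 3k\bar\alpha_k/n .
\end{equation}
\end{corollary}

\begin{proof}
With $b=a_*$ the error term in \eqref{eq:block} vanishes, and the inequality extends to $L^2(\pi)$ by density. Then \eqref{eq:intro} and \eqref{eq:lower} follow from \eqref{eq:spec} and the variational definitions of $\gap$ and $\tau$. For \eqref{eq:upper}, choose $i$ with $\int a_i\,d\pi\le\bar\alpha_k$ and let $h=\one\{x_i\in B_i\}$. Then $\cE_{P_k}(h)\le p\bar\alpha_k/2$ and $\var_\pi(h)\ge3/16$.
\end{proof}

Suppose that $\pi$ is non-degenerate and that $\gap(G)\ge\gamma/n$ with $\gamma\in(0,1]$. The corollary then places $n\gap(P_k)$ between $c\gamma ka_*/L(a_*)$ and $3k\bar\alpha_k$. Apart from the logarithm, each bound is the block size times an acceptance probability.

Because the comparison is between Dirichlet forms, it survives the addition of parameter updates. Suppose that $\pi$ and $q$ depend on a parameter $\theta$, and that $a\ge a_*$ almost everywhere for every $\theta$. Let $K$ be any update that is reversible for the joint posterior of $(\theta,x)$. Integrating \eqref{eq:intro} over $\theta$ shows that the Dirichlet form of $(K+P_k)/2$ is at least $ca_*/L(a_*)$ times that of $(K+G^k)/2$. The comparison therefore applies to functions of $\theta$ in the random scan data augmentation algorithm.

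We next ask how much of Theorem \ref{thm:block} is due to the product structure of $q$. For the rest of this section, $q$ is any $\sigma$-finite measure on a standard Borel space $\cX$, $\pi=\omega q$ is a probability measure, and $Q$ is any $q$-reversible Markov kernel. Let $M$ be the Metropolis chain that proposes from $Q$ and accepts with probability $1\wedge\omega(y)/\omega(x)$. Then
\[
\cE_M(h)=\frac12\iint\{h(x)-h(y)\}^2\{\omega(x)\wedge\omega(y)\}\,q(dx)Q(x,dy).
\]
Let $\widehat P_k$ be the Metropolis chain that proposes from $R=Q^{[k]}$, and now write
\[
\alpha(x)=\int\left\{1\wedge\frac{\omega(y)}{\omega(x)}\right\}R(x,dy).
\]
A proposal equal to the current state counts as accepted. For example, $Q$ may be a symmetric random walk on a group, a prior-reversible move on a function space, or a sampler for an approximate posterior $q$. In each case $\widehat P_k$ evaluates $\omega$ once, whereas $M^k$ evaluates it $k$ times.

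The pointwise argument used above is no longer available, since $R(x,\cdot)$ need not vary slowly with $x$. We replace it by an exact identity, applied at each level of $\omega$. Write $\nabla\varphi(x,y)=\varphi(x)-\varphi(y)$ and
\[
\nu(dx,dy)=\frac k2\,q(dx)Q(x,dy),\qquad
\|\varphi\|_*^2=\int\varphi^2dq+\int(\nabla\varphi)^2d\nu .
\]
The following lemma is a form of the classical ground state transform. It is proved in Appendix \ref{app:B}.

\begin{lemma}\label{lem:ground}
Let $f:\cX\to[0,1]$ be $q$-integrable, and let $h$ and $\varphi$ be bounded and measurable. Put $u=Rf$ and $g=R(fh)/u$, with $0/0=0$. Then
\begin{multline}\label{eq:ident}
\frac12\iint f(x)f(y)(\nabla h)^2\,q(dx)R(x,dy)\\
=\int fu\,(h-g)^2dq+\int u(x)u(y)(\nabla g)^2d\nu .
\end{multline}
Moreover, for every $s>0$,
\begin{equation}\label{eq:cut}
\|(u\wedge s)\varphi\|_*^2\le9\left\{\int fu\,\varphi^2dq+\int u(x)u(y)(\nabla\varphi)^2d\nu\right\}.
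\end{equation}
\end{lemma}

\begin{theorem}\label{thm:general}
There is a universal constant $C$ such that for all $q$, $\pi$ and $Q$ as above, all $k\in\mathbb{N}$, all $b\in(0,1]$ and all bounded measurable $h$,
\begin{equation}\label{eq:general}
\cE_{M^{[k]}}(h)\le\frac{CL(b)}{b^2}\,\cE_{\widehat P_k}(h)+k\osc(h)^2\,\pi(\alpha<b).
\end{equation}
In particular, if $\alpha\ge b$ holds $\pi$-almost everywhere, then
\[
\cE_{\widehat P_k}\ge\frac{cb^2}{L(b)}\,\cE_{M^k}\qquad\mbox{and}\qquad
\gap(\widehat P_k)\ge\frac{cb^2}{L(b)}\{1\wedge k\gap(M)\}.
\]
\end{theorem}

\begin{proof}
We smooth $h$ at each dyadic level of $\omega$ and then join the results. For $j\in\mathbb{Z}$, let
\[
f_j=(1\wedge2^{-j}\omega)\,\one\{2^{-j}\omega\ge b/2\}.
\]
Let $u_j$ and $g_j$ be the corresponding functions in Lemma \ref{lem:ground}, and let $e_j$ be the common value of the two sides of \eqref{eq:ident}. Both $f_j$ and $u_j$ are non-increasing in $j$.

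Fix $x,y$ and put $v=\omega(x)\wedge\omega(y)$. In the sum $\sum_j2^jf_j(x)f_j(y)$, the terms with $2^j\le v$ contribute at most $2v$. The other non-zero terms have $v<2^j\le2v/b$. Each of them is at most $v$, and there are at most $2+\log_2(1/b)$ of them. The sum is thus at most $4vL(b)$, and the left side of \eqref{eq:ident} gives
\begin{equation}\label{eq:levels}
\sum_j2^je_j\le4L(b)\,\cE_{\widehat P_k}(h).
\end{equation}

Now define
\[
z_j=\left(1\wedge\frac{2u_j}{b}\right)(g_j-g_{j-1}).
\]
We apply \eqref{eq:cut} with $f=f_j$, $s=b/2$ and $\varphi=g_j-g_{j-1}$. In the first integral we write $\varphi=(g_j-h)-(g_{j-1}-h)$, and in the second $\nabla\varphi=\nabla g_j-\nabla g_{j-1}$. Since $f_j\le f_{j-1}$ and $u_j\le u_{j-1}$, the triangle inequality and the right side of \eqref{eq:ident} give
\begin{equation}\label{eq:z}
\|z_j\|_*\le\frac6b\big(\sqrt{e_j}+\sqrt{e_{j-1}}\big).
\end{equation}
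By \eqref{eq:levels}, the series $t_j=\sum_{i>j}z_i$ converges absolutely, both in $\|\cdot\|_*$ and $q$-almost everywhere.

Let $\Gamma=\{\omega>0,\ \alpha\ge b\}$ and $\Gamma_j=\Gamma\cap\{\omega\ge2^j\}$. For $x\in\Gamma_j$ and any $y$ we have $f_j(y)\ge\{1\wedge\omega(y)/\omega(x)\}-b/2$. Hence
\begin{equation}\label{eq:good}
f_j=1\quad\mbox{and}\quad u_j\ge b/2\qquad\mbox{on }\Gamma_j .
\end{equation}
It follows that $z_j=g_j-g_{j-1}$ on $\Gamma_j$, that is, $g_{j-1}+t_{j-1}=g_j+t_j$ there. The sets $\Gamma_j$ are nested and their union is $\Gamma$. So there is a single function $g$ on $\Gamma$ such that, for every $j$, $g=g_j+t_j$ almost everywhere on $\Gamma_j$. Put
\[
J_j=\int_{\Gamma_j}(h-g)^2dq+\int_{\Gamma_j\times\Gamma_j}(\nabla g)^2d\nu .
\]
By \eqref{eq:ident}, \eqref{eq:good} and \eqref{eq:z},
\[
\sqrt{J_j}\le\frac2b\sqrt{e_j}+\|t_j\|_*\le\frac{12}{b}\sum_{i\ge j}\sqrt{e_i}.
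\]
Multiplying by $2^{j/2}$ and using Young's inequality for convolution with the summable sequence $(2^{-l/2})_{l\ge0}$, we obtain $\sum_j2^jJ_j\le Cb^{-2}\sum_j2^je_j$. Every $v\ge0$ satisfies $v\le\sum_j2^j\one\{v\ge2^j\}$. Together with \eqref{eq:levels}, this shows that
\[
\int_\Gamma(h-g)^2d\pi+\int_{\Gamma\times\Gamma}\{\omega(x)\wedge\omega(y)\}(\nabla g)^2d\nu
\le\frac{CL(b)}{b^2}\,\cE_{\widehat P_k}(h).
\]

Finally, truncate $g$ to the interval $[\inf h,\sup h]$, which does not increase the left side, and set $g=h$ outside $\Gamma$. The pairs outside $\Gamma\times\Gamma$ contribute at most $k\osc(h)^2\pi(\Gamma^c)$ to $k\cE_M(g)$. Now \eqref{eq:var} yields \eqref{eq:general}. The remaining statements follow by density and \eqref{eq:spec}.
\end{proof}

\section{Examples}\label{S:Ex}

\subsection{Introduction}\label{ss:sharp}

We begin with two small examples that test the dependence on the acceptance probability in the two theorems. We then apply Theorem \ref{thm:block} to likelihoods that depend on the augmented data locally and globally, which is the distinction suggested in \cite{LN18}.

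The first example shows that the factor $a_*/L(a_*)$ in Corollary \ref{cor} and \eqref{eq:intro} has the best possible order for a comparison of Dirichlet forms. Fix $k$ and let $n\to\infty$ through even values. On $\{0,1\}^n$, let $h(x)=\sum_ix_i-n/2$, let $\pi$ be uniform on $\{|h|\le k\}$, and let each $q_i$ be Bernoulli$(1/5)$. On the support of $\pi$, the weight $\omega$ is proportional to $4^{h}$.

In the limit, $h$ is uniform on $\{-k,\ldots,k\}$, and under $G$ it moves to each neighbouring value in this range with probability $1/4$. Since $y/(1+y)\ge y-y^2$ for $y\ge0$,
\[
\cE_{G^{[k]}}(h)\ge k\cE_G(h)-k^2\|(I-G)h\|^2_{L^2(\pi)}
\longrightarrow\frac{k^2}{4k+2}-\frac{k^2}{16k+8}>\frac{k}{10}.
\]
The same lower bound holds for $\cE_{G^k}(h)$, because $G$ is positive semi-definite and $\lambda^k\le1/\{1+k(1-\lambda)\}$ on $[0,1]$.

Under $P_k$, the proposed change in $h$ converges in law, uniformly over the support of $\pi$, to a sum of $k$ independent variables taking the values $-1,0,1$ with probabilities $2/5,1/2,1/10$. Let $\vartheta_j$ be the probability that this sum equals $j$. The numbers $2^j\vartheta_j$ are the Fourier coefficients of the positive function $(\frac12+\frac25\cos t)^k$. Hence $2^j\vartheta_j\le\vartheta_0\le(9/10)^k$, and $\vartheta_0$ decreases with $k$. Also $\vartheta_0\ge2^{-k}$. The limiting probability of an accepted change $j$ is at most $\vartheta_j(1\wedge4^j)\le\vartheta_02^{-|j|}$. So, for large $n$,
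\[
\cE_{P_k}(h)\le7\vartheta_0\qquad\mbox{and}\qquad a_*\le4\vartheta_0 .
\]
A proposal with $i\in S$ is certainly accepted if $Z_i=x_i$ and the other $k-1$ changes cancel. This gives $a_*\ge\vartheta_0/6$ for large $n$, and hence $L(a_*)\le Ck$. Therefore
\[
\cE_{P_k}(h)\le\frac{Ca_*}{L(a_*)}\,\cE_{G^{[k]}}(h)\le\frac{Ca_*}{L(a_*)}\,\cE_{G^k}(h),
\]
and $a_*$ can be made arbitrarily small by increasing $k$.

The second example shows that the exponent $2$ in Theorem \ref{thm:general} cannot be reduced. Let $\cX=\{1,2,1',2'\}$, $k\ge2$ and $0<\eta\le1/2$. Put $Q(1,2)=Q(2,1)=1/k$, and put $Q(i,i')=1/2$ and $Q(i',i)=\eta$ for $i=1,2$, with the remaining mass on the diagonal. This kernel is reversible for $q(i)=2\eta$, $q(i')=1$. Let $\pi$ be uniform on $\{1,2\}$. Then $\gap(M)=2/k$ and $\gap(M^{[k]})=2/3$.

Let $Q_0$ be obtained from $Q$ by suppressing the moves between $1$ and $2$, and let $R_0=Q_0^{[k]}$. Whether or not the state is primed is a two-state Markov chain, with the same law under $Q$ and $Q_0$. The acceptance probability at both points of $\{1,2\}$ is therefore $b=R_0(1,1)$, which tends to $2\eta/(1+2\eta)$ as $k\to\infty$. The identity $R-R_0=kR_0(Q-Q_0)R$ gives
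\[
\gap(\widehat P_k)=2R(1,2)=2R_0(1,1)\{R(2,2)-R(1,2)\}\le2b^2,
\]
and $b$ can be made arbitrarily small.

\subsection{Targets with bounded interactions}\label{ss:local}

We return to the block sampler. Even for a product target, $a_*$ can be far smaller than the mean acceptance rate $\bar\alpha_k$, which is the quantity that is monitored in practice. The error term in Theorem \ref{thm:block} allows us to discard the atypical states responsible for this.

Say that $\omega$ has \emph{interactions bounded by} $\delta$ if $\omega>0$ and the following two conditions hold.
\begin{enumerate}
\item Changing one component changes $\log\omega$ by at most $\delta$.
\item For $j\ne l$, changing component $j$ alters the increment of $\log\omega$ caused by any given change of component $l$ by at most $\beta_{jl}$, where $\sum_{l\ne j}\beta_{jl}\le\delta$ for every $j$.
\end{enumerate}
This covers Markov random fields with bounded potentials and bounded degree, as well as mean field models with bounded potentials. Let $t_k$ be the least $t$ such that $\mu P_k^t$ is within total variation distance $1/8$ of $\pi$ for every initial law $\mu\le4\pi$.

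\begin{theorem}\label{thm:mean}
Let $\delta_0>0$ and $\gamma\in(0,1]$. There are constants $n_0$ and $C_0$, depending only on $\delta_0$ and $\gamma$, with the following property. Let $n\ge n_0$ and let $\pi$ be non-degenerate. Suppose that $\omega$ has interactions bounded by $\delta\le\delta_0$ and that $\gap(G)\ge\gamma/n$. If $k\delta\le\sqrt n/(\log n)^2$ and $\bar\alpha_k\ge n^{-2}$, then
\[
\frac{3}{32}\,\frac{n}{k\bar\alpha_k}\ \le\ t_k\ \le\ C_0L(\bar\alpha_k)\,\frac{n}{k\bar\alpha_k}.
\]
The lower bound holds for every $k$ and every non-degenerate $\pi$.
\end{theorem}

\begin{proof}
Choose $i$ with $\int a_i\,d\pi\le\bar\alpha_k$, and let $\mu$ be $\pi$ conditioned on $x_i\in B_i$. The probability that component $i$ is updated within $t$ steps is at most $4tp\bar\alpha_k$. The distance from $\pi$ at time $t$ is therefore at least $1/2-4tp\bar\alpha_k$, which gives the lower bound.

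For the upper bound we first show that $\log\alpha$ varies slowly. If $i\notin S$, exchange a uniformly chosen member of $S$ for $i$, and otherwise leave $S$ unchanged. The resulting block has law $\pz_i$, and the proposal has changed in at most two components. Hence
\begin{equation}\label{eq:ai}
e^{-2\delta}\alpha(x)\le a_i(x)\le e^{2\delta}\alpha(x).
\end{equation}
Let $x$ and $x'$ differ only in component $j$, and use the same $(S,Z)$ for both. The two log acceptance ratios differ by at most
\[
\Delta=\delta\one\{j\in S\}+\one\{j\notin S\}\sum_{l\in S}\beta_{jl}\le\delta .
\]
Using $e^\Delta\le1+e^\delta\Delta$ and then \eqref{eq:ai}, we find that
\[
\alpha(x')\le\alpha(x)+e^\delta p\Big\{\delta a_j(x)+\sum_{l\ne j}\beta_{jl}a_l(x)\Big\}\le\alpha(x)\{1+2\delta e^{3\delta}p\}.
\]
So the bounded function $H=\log\alpha-\int\log\alpha\,d\pi$ changes by at most $2\delta e^{3\delta}p$ in one step of $G$.

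We now use the argument of Aida and Stroock \cite{AS94}. Put $\sigma=2e^{3\delta_0}\gamma^{-1/2}(\log n)^{-2}$, and take $n_0$ so large that $\sigma\le1$. Let $\Lambda(\lambda)=\int e^{\lambda H}d\pi$. By reversibility, $\cE_G(e^{\lambda H/2})$ is the integral of the squared increment over those transitions that decrease $\lambda H$. Thus
\[
\Lambda(\lambda)-\Lambda(\lambda/2)^2\le\frac n\gamma\,\cE_G(e^{\lambda H/2})
\le\frac{n\lambda^2(2\delta e^{3\delta}p)^2}{4\gamma}\Lambda(\lambda)\le\frac{\lambda^2\sigma^2}{4}\Lambda(\lambda).
\]
Since $H$ has mean zero, iteration gives $\Lambda(\pm1/\sigma)\le\prod_{j\ge0}(1-4^{-j-1})^{-2^j}\le2$. By Jensen's inequality $\Lambda(1)\le2$, that is, $\alpha\ge\bar\alpha_ke^H/2$. With $b=\bar\alpha_ke^{-1-2\delta}/2$, it follows from \eqref{eq:ai} that
\[
\pi(a<b)\le\pi(H<-1)\le2e^{-1/\sigma}.
\]

Let $\mu\le4\pi$, and let $\rho_t=P_k^t\rho_0\in[0,4]$ be the density of $\mu P_k^t$ with respect to $\pi$. Theorem \ref{thm:block} and \eqref{eq:spec} give
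\[
\cE_{P_k}(\rho_t)\ge\kappa\var_\pi(\rho_t)-32e^{-1/\sigma},\qquad\kappa=\frac{cp\gamma b}{L(b)}\le1 .
\]
For each fixed block, the identity $\omega(x)\wedge\omega(y)=\int_0^\infty\one\{\omega(x)>s\}\one\{\omega(y)>s\}\,ds$ shows that the update is positive semi-definite. Hence so is $P_k$, and $\var_\pi(\rho_{t+1})\le\var_\pi(\rho_t)-\cE_{P_k}(\rho_t)$. Therefore
\[
\var_\pi(\rho_t)\le3e^{-\kappa t}+32e^{-1/\sigma}/\kappa .
\]
As $\bar\alpha_k\ge n^{-2}$, the number $1/\kappa$ is at most polynomial in $n$, and the last term is at most $1/32$ if $n_0$ is large. For $t\ge5/\kappa$ the variance is then at most $1/16$, and the total variation distance is at most $1/8$.
\end{proof}

Under the assumptions of the theorem on $\pi$, let $k^*$ maximise $k\bar\alpha_k$. Then $\bar\alpha_{k^*}\ge\bar\alpha_1/n\ge e^{-\delta_0}/n$, which exceeds $n^{-2}$ for large $n$. If also $k^*\delta\le\sqrt n/(\log n)^2$, we conclude that
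\[
t_{k^*}\le11\,C_0L(\bar\alpha_{k^*})\min_{1\le k\le n}t_k .
\]
In particular, when the criterion of \cite{LN18} selects an acceptance rate near $0.234$ for such a target, it minimises the warm start mixing time up to a factor that does not depend on $n$.

\subsection{Global constraints}\label{ss:global}

We next consider a simple model in which the data determine $d$ totals of the simulator's inputs. Divide $n=d(2m+1)$ binary components into $d$ groups of size $2m+1$, where $m\ge1$, and let $q$ be uniform on $\{0,1\}^n$. Let $A$ be the event that every group has total $m$ or $m+1$. Let $\omega$ be proportional to $e^{\psi}\one_A$, where $\psi$ is an arbitrary function with $|\psi|\le\psi_0$.

\begin{theorem}\label{thm:global}
There are constants $c,C>0$, depending only on $d$ and $\psi_0$, such that for all $m\ge1$ and all $1\le k\le n$,
\[
ck^{-d/2}\le\bar\alpha_k\le Ck^{-d/2}\qquad\mbox{and}\qquad
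\frac{c\,k^{1-d/2}}{n\log(ek)}\le\gap(P_k)\le\frac{C\,k^{1-d/2}}{n}.
\]
\end{theorem}

\begin{proof}
Removing $\psi$ changes acceptance probabilities, variances and Dirichlet forms by bounded factors, so we may take $\psi=0$. Then $\pi(x_i=1)=1/2$ by symmetry, and $\pi$ is non-degenerate.

The operator $2n(I-G)$ is the Laplacian of the Cartesian product of $d$ copies of the graph formed by the two middle layers of $\{0,1\}^{2m+1}$. That graph is the doubled Odd graph. It is connected and regular of degree $m+1$, and its adjacency eigenvalues are $\pm1,\ldots,\pm(m+1)$, see \cite{BCN}. Hence $\gap(G)=1/(2n)$.

Fix $x\in A$. Condition on $i\in S$ and on the numbers $k_1,\ldots,k_d$ of members of $S\setminus\{i\}$ in the different groups. The groups are then independent. In group $l$, the number of ones of $x$ at the $k_l$ selected positions is hypergeometric, with mean within $1$ of $k_l/2$ and variance at most $k_l/4$. By Chebyshev's inequality it lies within $1+\sqrt{k_l}$ of $k_l/2$ with probability at least $3/4$. By Stirling's formula, a Binomial$(k_l,1/2)$ variable takes any given value of $\{0,\ldots,k_l\}$ in that range with probability at least $c(1+k_l)^{-1/2}$. The proposal is accepted if $Z_i=x_i$ and all these counts are reproduced. Thus $a_*\ge ck^{-d/2}$.

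Conversely, if $S$ has $s_l$ members in group $l$, the acceptance probability given $S$ is at most $C\prod_l(1+s_l)^{-1/2}$. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, $\pz(s_l\le k/(2d))\le e^{-k/(2d^2)}$. Hence $\bar\alpha_k\le Ck^{-d/2}$. The bounds on the gap now follow from \eqref{eq:lower} and \eqref{eq:upper}.
\end{proof}

In this model $k\bar\alpha_k/n$ gives the spectral gap, up to a factor of order $\log(ek)$, for every block size. Its maximiser depends strongly on $d$. For $d\ge3$, the block size with the largest gap stays bounded as $n\to\infty$. For $d=2$, all block sizes are equally good up to the logarithm. For $d=1$, the mean number of components updated grows like $\sqrt k$. The best block size is then at least $cn/\{\log(en)\}^2$, and its acceptance rate tends to zero. A global constraint is therefore enough to produce a criterion that keeps growing as the acceptance rate vanishes, as was observed for the BDM model in \cite{LN18}.

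The example also shows why it matters that Theorem \ref{thm:block} averages over blocks. Let $\psi=0$ and $k\le n/2$, and suppose that every group has total $m+1$. If the block contains only ones, then at most $(k+1)^d$ of the $2^k$ proposals lie in $A$. The independence sampler on that block has gap at most $(k+1)^d2^{-k}$. A comparison through the worst block thus loses a factor exponential in $k$.

\section{Conclusions}\label{S:Conc}

The idea that the efficiency of a block update is its size times its acceptance probability does not rely on independence. With the acceptance probability taken at the worst state and component, it holds as a lower bound, relative to the Gibbs sampler, for every target and up to an unavoidable logarithm. With the mean acceptance rate, it holds as an upper bound on the gap of every non-degenerate target. For the targets and block sizes of Sections \ref{ss:local} and \ref{ss:global}, upper and lower bounds agree up to the logarithm. Theorem \ref{thm:general} shows that a gain linear in $k$ is available whenever the correction of a reversible chain is postponed for a geometric time and is still accepted with probability bounded below.

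Several limitations should be noted. Our constants are large, so the results concern orders of magnitude and do not single out a value such as $0.234$. They are $L^2$ results and do not give sharp mixing times from a cold start. We have not verified the hypotheses for the SIR or BDM posteriors, and the model of Section \ref{ss:global} only isolates one mechanism that may operate in the latter. Finally, we do not know whether the logarithm in Theorem \ref{thm:general} is needed, or whether that theorem holds for subchains of fixed length when $Q$ is positive semi-definite.

\appendix

\section{Proof of Lemma \ref{lem:rank}}\label{app:A}

Write $\xi_i=\one\{i\in S\}$. We first prove a maximal inequality restricted to an event. Let $B$ be an event with $\pz(B)=\beta>0$, and put $\beta_i=\pz_i(B)$. For $z\in\mathbb{R}^n$, let $X=\max_l|\sum_{i\le l}z_i(\xi_i-p)|$. We claim that
\begin{equation}\label{eq:max}
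\ez[X^2\one_B]\le64\,L(\beta)\,p\sum_iz_i^2(\beta+\beta_i).
\end{equation}
By relabelling, the same then holds for any deterministic ordering of the indices.

Let $S'$ be a copy of $S$, independent of $(S,\one_B)$, with indicators $\xi_i'$. Put $X'=\max_l|\sum_{i\le l}z_i(\xi_i-\xi_i')|$. Jensen's inequality gives $\ez[X^2\one_B]\le\ez[X'^2\one_B]$. Match $S\setminus S'$ with $S'\setminus S$ by a uniformly random bijection. Let $\mathcal{G}$ be generated by $S\cap S'$ and the set of unordered matched pairs, which we write as $\{i_s,j_s\}$ with $i_s<j_s$. Given $\mathcal{G}$, all ways of assigning one member of each pair to $S$ are equally likely. So the signs $\epsilon_s=\xi_{i_s}-\xi'_{i_s}$ are independent and symmetric, and
\[
\sum_{i\le l}z_i(\xi_i-\xi'_i)=\sum_s\epsilon_sz_{i_s}\one\{i_s\le l\}-\sum_s\epsilon_sz_{j_s}\one\{j_s\le l\}.
\]
As $l$ increases, each sum on the right is a walk with independent symmetric steps. The sum of the squared steps of each walk is at most
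\[
W=\sum_s(z_{i_s}^2+z_{j_s}^2)\le\sum_iz_i^2(\xi_i+\xi_i').
\]
By the maximal form of Hoeffding's inequality \cite{Hoeffding}, each walk exceeds $t$ in absolute value at some time with conditional probability at most $2e^{-t^2/(2W)}$. Hence $\pz(X'^2>8yW\mid\mathcal{G})\le4e^{-y}$ for $y\ge0$. Integrating over $y\ge\ell=\log(1/\beta)$ gives $\ez[(X'^2-8\ell W)_+]\le32\beta\,\ez W$. Therefore
\[
\ez[X'^2\one_B]\le8\ell\,\ez[W\one_B]+32\beta\,\ez W\le8\ell p\sum_iz_i^2(\beta_i+\beta)+64\beta p\sum_iz_i^2,
\]
which proves \eqref{eq:max}.

For any event $B'\subseteq B$, the Cauchy--Schwarz inequality gives
\[
p\sum_iz_i\{\pz_i(B')-\pz(B')\}=\ez\Big[\one_{B'}\sum_iz_i(\xi_i-p)\Big]\le\big(\beta\,\ez[X^2\one_B]\big)^{1/2}.
\]
Choosing $z_i=\{\pz_i(B')-\pz(B')\}/(\beta+\beta_i)$ and using \eqref{eq:max}, we obtain
\begin{equation}\label{eq:dual}
p\sum_i\frac{\{\pz_i(B')-\pz(B')\}^2}{\beta+\beta_i}\le64\,\beta L(\beta).
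\end{equation}

We now turn to the lemma. Write $T=r(V)$, $T_i=r_i(V)$ and $L=L(b)$. The variable $T$ is uniform under $\pz$, and $T_i$ is uniform under $\pz_i$. Since $\ez\phi(T)^2=b/3$, we have $m^2\le4\ez F^2/(3b)$. Next,
\[
p(m_i-m)=\frac2b\,\ez[F\zeta_i],\qquad\mbox{where}\quad\zeta_i=\xi_i\phi(T_i)-p\phi(T).
\]
It suffices to show that, for all $z\in\mathbb{R}^n$,
\begin{equation}\label{eq:goal}
\ez\Big(\sum_iz_i\zeta_i\Big)^2\le CpbL\,|z|^2 .
\end{equation}
Indeed, taking $z_i=m_i-m$ then gives $p|z|^2\le(2/b)(CpbL\,\ez F^2)^{1/2}|z|$, which is the required bound.

Choose $v_0\in[-\infty,\infty)$ such that $B=\{V\ge v_0\}$ has probability $\beta=2b$, and note that $L(\beta)\le L$. Call $i$ \emph{regular} if $b\le\beta_i\le4b$, and let $\mathcal{I}$ be the set of the other indices. For $i\in\mathcal{I}$ we have $(\beta_i-\beta)^2/(\beta+\beta_i)\ge b/3$. Hence \eqref{eq:dual}, with $B'=B$, gives
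\begin{equation}\label{eq:few}
p|\mathcal{I}|\le384\,L .
\end{equation}
By the triangle inequality, we may prove \eqref{eq:goal} separately for $z$ supported on the regular indices and for $z$ supported on $\mathcal{I}$.

Suppose that $z$ is supported on the regular indices. Outside $B$ we have $T\ge2b$, and $T_i\ge\beta_i\ge b$ for regular $i$. So $\sum_iz_i\zeta_i$ vanishes outside $B$. On $B$ we write
\begin{equation}\label{eq:split}
\sum_iz_i\zeta_i=\frac1b\int_0^b\sum_iz_i(\xi_i-p)\one\{T_i<u\}\,du+p\sum_iz_i\{\phi(T_i)-\phi(T)\}.
\end{equation}
For fixed $u$, the sets $\{v:r_i(v)<u\}$ are upper half-lines and so are nested. The integrand in \eqref{eq:split} is therefore one of the partial sums of the terms $z_i(\xi_i-p)$, taken in a deterministic order that depends on $u$. We have $\beta+\beta_i\le6b$ for regular $i$. By \eqref{eq:max} and Jensen's inequality, the first term in \eqref{eq:split} has second moment at most $CpbL|z|^2$ on $B$. For the second term, apply \eqref{eq:dual} with $B'=\{V\ge v\}$, where $v\ge v_0$. This gives
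\[
p\sum_{i\notin\mathcal{I}}\{r_i(v)-r(v)\}^2\le Cb^2L .
\]
As $\phi$ has Lipschitz constant $1/b$, the square of the second term is at most $CpL|z|^2$ everywhere on $B$. Since $\pz(B)=2b$, this proves \eqref{eq:goal} in the regular case.

Suppose finally that $z$ is supported on $\mathcal{I}$. By \eqref{eq:few},
\[
\ez\Big(p\phi(T)\sum_iz_i\Big)^2\le p^2b\,|\mathcal{I}|\,|z|^2\le CpbL|z|^2 .
\]
Let $N=|S\cap\mathcal{I}|$. The Cauchy--Schwarz inequality gives
\[
\ez\Big(\sum_iz_i\xi_i\phi(T_i)\Big)^2\le\ez\Big[N\sum_iz_i^2\xi_i\one\{T_i<b\}\Big]=pb\sum_iz_i^2\,\ez_i[N\mid T_i<b].
\]
If $i\notin J$, then $\pz_i(J\subseteq S)\le p^{|J|}$. Summing over $J\subseteq\mathcal{I}\setminus\{i\}$ shows that $\ez_i2^{N-1}\le e^{p|\mathcal{I}|}$ for $i\in\mathcal{I}$. By Jensen's inequality and \eqref{eq:few},
\[
\ez_i[N\mid T_i<b]\le1+\log_2\big(e^{p|\mathcal{I}|}/b\big)\le CL .
\]
This completes the proof of \eqref{eq:goal} and of the lemma. \hfill$\square$

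\section{Proof of Lemma \ref{lem:ground}}\label{app:B}

Inner products in this appendix are taken in $L^2(q)$. The functions $f$ and $u$ are bounded and integrable and $g$ is bounded, so all the integrals are finite. We have $R^{-1}=I+k(I-Q)$, and hence
\[
\langle\varphi_1,R^{-1}\varphi_2\rangle=\int\varphi_1\varphi_2\,dq+\int\nabla\varphi_1\nabla\varphi_2\,d\nu
\qquad\mbox{for }\varphi_1,\varphi_2\in L^2(q).
\]
Expanding both sides verifies that
\[
\{\nabla(u\varphi)\}^2=u(x)u(y)(\nabla\varphi)^2+\nabla u\,\nabla(u\varphi^2).
\]
Since $R^{-1}u=f$, it follows that
\begin{equation}\label{eq:gs}
\|u\varphi\|_*^2=\int fu\,\varphi^2dq+\int u(x)u(y)(\nabla\varphi)^2d\nu .
\end{equation}

Take $\varphi=g$. As $ug=R(fh)$, the left side of \eqref{eq:gs} equals $\int fu\,gh\,dq$. Thus
\[
\int u(x)u(y)(\nabla g)^2d\nu=\int fu\,(gh-g^2)\,dq .
\]
The right side of \eqref{eq:ident} is therefore $\int fu\,(h^2-gh)\,dq$. By the reversibility of $R$, the left side is $\langle fh^2,Rf\rangle-\langle fh,R(fh)\rangle$, which is the same number.

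For \eqref{eq:cut}, put $\chi=u\wedge s$. By symmetry we may suppose that $u(x)\ge u(y)$. We have $\nabla(\chi\varphi)=\chi(y)\nabla\varphi+\varphi(x)\nabla\chi$ and
\[
|\varphi(x)\nabla\chi|\le|\varphi(x)\nabla u|=|\nabla(u\varphi)-u(y)\nabla\varphi| .
\]
Hence
\[
|\nabla(\chi\varphi)|\le|\nabla(u\varphi)|+2\sqrt{u(x)u(y)}\,|\nabla\varphi| .
\]
Also $|\chi\varphi|\le|u\varphi|$. The triangle inequality and \eqref{eq:gs} now give $\|\chi\varphi\|_*\le3\|u\varphi\|_*$, which is \eqref{eq:cut}. \hfill$\square$

\end{document}
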